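# The Price of the Unit Ball in Maximum Likelihood 1-bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bahmani, Boufounos and Raj recover a sparse signal from noisy signs by maximizing a probit likelihood over the sparse vectors of the unit ball, whatever the true Signal-to-Noise Ratio (SNR). This paper determines how the radius of that ball affects the estimate. For $s$-sparse signals in dimension $n\gg s$ and $m\asymp s\log(n/s)$ Gaussian measurements, we obtain the limiting error of this non-convex estimator from a problem in three scalar variables. At every radius and SNR, the estimator is asymptotically at least as accurate as the linear estimator of Plan and Vershynin. For signals with entries of equal magnitude, recovery has a sharp threshold, which is information-theoretically optimal exactly when the radius is at least the SNR. Without noise the unit ball needs $2.05\,s\log(n/s)$ measurements, against a constant of $3.14$ for the linear estimator and an optimal constant of $1.44$.

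## I. Introduction

In 1-bit Compressive Sensing (CS) a sparse signal is estimated from the signs of its linear measurements [1]. With Gaussian noise the likelihood is a probit likelihood. It depends on an SNR that may be unknown, and it need not have a bounded maximizer. Bahmani, Boufounos and Raj [2] avoid both difficulties by setting the SNR to one and confining the estimate to the unit ball. They approximate the resulting program by Gradient Support Pursuit (GraSP). In their simulations the linear estimator of [3] is never more accurate than GraSP, and using the true SNR brings a modest further gain. Their accuracy guarantee explains neither observation. It involves the gradient at the target, which does not vanish when the norm constraint is active.

Earlier analyses are of three kinds. The first bounds the error up to constant or logarithmic factors. Such bounds are given in [3] for the linear estimator, in [4] for iterative hard thresholding in probit and logistic models, and in [5] for sparsity-constrained M-estimators. The second kind gives exact limits for convex programs when all dimensions are proportional [6], [7]. The third, which is closest to this paper, gives sharp constants under sublinear sparsity. Support recovery limits, including for the 1-bit model, are derived in [8] with decoders that know the model. An all-or-nothing transition for linear regression with binary coefficients is found in [9], [10]. In [11] the error of the Bayes estimator is computed for generalized linear models with finitely supported priors, when $s/n$ decays more slowly than $n^{-1/9}$. The fit obtained from irrelevant variables alone is studied in [12], at much larger sample sizes. None of these works gives the limiting error of a sparsity-constrained estimator with real coefficients and a misspecified likelihood.

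In this paper we treat the radius as a parameter and ask what each choice of it costs. Section II sets up the problem. Section III describes a procedure that attains the best possible fit from the columns outside the true support. Section IV gives the limiting error and the comparison with the linear estimator. Section V evaluates the cost of a small radius for two signal ensembles, and Section VI concludes. The proofs are in Appendix A, and the linear estimator is treated in Appendix B.

*Notation.* We write $\mathbf x_k$ for the best $k$-term approximation of $\mathbf x$, $\mathbf x|_{\mathcal I}$ for its restriction to $\mathcal I$, and $\|\cdot\|$ for the Euclidean norm. The standard normal density and distribution function are $\phi$ and $\Phi$, and we put $h=\log\Phi$ and $\psi=h'=\phi/\Phi$. The letters $G,G'$ denote standard normal variables independent of everything else. For $|t|\le1$, the variable $U_t$ has the law of $t|G|+\sqrt{1-t^2}\,G'$. For $|t|<1$ its density is $2\Phi(\eta_tz)\phi(z)$, where $\eta_t=t/\sqrt{1-t^2}$. The relative entropy of a law $Q$ with respect to $\mathcal N(0,1)$ is $D(Q)$. Logarithms are natural.

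## II. Problem Formulation

Let $\mathbf x^\star\in\mathbb R^n$ be a unit vector whose support $\mathcal S$ has size $s$. We observe
$$y_i=\operatorname{sgn}\big(\rho\langle\mathbf a_i,\mathbf x^\star\rangle+\sqrt{1-\rho^2}\,e_i\big),\qquad i=1,\dots,m,$$
where the rows $\mathbf a_i$ of $\mathbf A$ and the noise terms $e_i$ are independent and standard normal. The SNR is $\eta\in(0,\infty]$, and $\rho=\eta/\sqrt{1+\eta^2}$. The noiseless case is $\rho=1$. For a radius $0<r<\infty$ we study
$$\min_{\mathbf x}\ f_0(\mathbf x):=-\frac1m\sum_{i=1}^m h\big(y_i\langle\mathbf a_i,\mathbf x\rangle\big)\quad\text{s.t. }\|\mathbf x\|_0\le s\text{ and }\|\mathbf x\|\le r.\tag{1}$$

The program proposed in [2] is $r=1$. After rescaling, its variant with known SNR is $r=\eta$. Replacing $h$ by a linear function gives the estimator of [3], called PV-$\ell_0$ in [2], which is proportional to $(\mathbf A^{\mathrm T}\mathbf y)_s$.

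We keep $r$ and $\eta$ fixed and assume
$$s\to\infty,\qquad \frac ns\to\infty,\qquad \frac{s\log(n/s)}m\to R\in(0,\infty),\qquad \|\mathbf x^\star_{\lfloor\tau s\rfloor}\|^2\to P(\tau)$$
for a continuous function $P$ on $[0,1]$. We call $R$ the *rate* and $P$ the *profile*. The profile is concave and nondecreasing, with $P(0)=0$ and $P(1)=1$, and the convergence to it is uniform.

As in [2], accuracy is measured by the angular error and the false negative rate,
$$\mathrm{AE}=\frac1\pi\cos^{-1}\frac{\langle\widehat{\mathbf x},\mathbf x^\star\rangle}{\|\widehat{\mathbf x}\|},\qquad \mathrm{FNR}=\frac{|\mathcal S\setminus\operatorname{supp}(\widehat{\mathbf x})|}s.$$

## III. Algorithm

A solution of (1) may give up weak true coordinates for irrelevant columns that fit the signs by chance. Write the margins $y_i\langle\mathbf a_i,\mathbf x\rangle$ as the vector $\mathbf v+\boldsymbol\Gamma\mathbf z$. Here $\mathbf v$ is the contribution of $\mathbf x|_{\mathcal S}$, $\mathbf z=\mathbf x|_{\mathcal S^c}$, and $\boldsymbol\Gamma=\operatorname{diag}(\mathbf y)\mathbf A_{\mathcal S^c}$. The matrix $\boldsymbol\Gamma$ is standard Gaussian and independent of $(\mathbf y,\mathbf A_{\mathcal S})$.

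Algorithm 1 builds an asymptotically optimal $\mathbf z$ of a given norm $\beta$. It is a tool for the analysis, since it requires knowledge of $\mathcal S$. It uses the smoothed log-likelihood
$$u_{\lambda,\beta}(z):=\log\mathbb E\,\Phi(z+\beta G)^\lambda,\qquad\lambda>0.$$
Line 1 computes the direction in which the margins should move. Line 2 sets the number of columns to spend on that move. Lines 3 and 4 select the columns from an unused block and give them equal weights.

> **Algorithm 1:** Fitting with irrelevant columns
>
> **input:** $\mathbf v$, $\boldsymbol\Gamma$, a norm $\beta$, a multiplier $\lambda$, and a number of stages $L$
>
> Form $L$ disjoint blocks of $\lfloor(n-s)/L\rfloor$ columns. Set $\delta\leftarrow\beta^2/L$ and $\mathbf z\leftarrow\mathbf 0$.
>
> **for** $k=0,\dots,L-1$:
> 1. $\mathbf w\leftarrow u'_{\lambda,\sqrt{\beta^2-k\delta}}(\mathbf v+\boldsymbol\Gamma\mathbf z)$, entrywise
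> 2. $\ell\leftarrow\lceil\delta\|\mathbf w\|^2/(2\log(n/s))\rceil$
> 3. $\mathcal Z\leftarrow$ the $\ell$ indices in block $k$ at which $\boldsymbol\Gamma^{\mathrm T}\mathbf w$ is largest
> 4. $z_j\leftarrow\sqrt{\delta/\ell}$ for $j\in\mathcal Z$
>
> **return** $\mathbf z$

Selection from successive blocks comes from sparse regression codes [13]. The direction in line 1 is Föllmer's entropy-minimizing drift [14], and steering an iteration along a diffusion follows [15].

## IV. Accuracy Guarantees

We describe a candidate $\mathbf x$ by the fraction $\tau$ of $\mathcal S$ that it uses and by the norms $\alpha=\|\mathbf x|_{\mathcal S}\|$ and $\beta=\|\mathbf x|_{\mathcal S^c}\|$.

**Definition 1 (Limiting likelihood).** For $\alpha,\beta,d\ge0$ and $|t|\le1$ let
$$W(\alpha,\beta,t,d):=\inf_{\lambda>0}\frac{\mathbb E\,u_{\lambda,\beta}(\alpha U_t)+d}{\lambda},\qquad V(\tau,\alpha,\beta):=W\big(\alpha,\beta,\rho\sqrt{P(\tau)},(1-\tau)R\big).\tag{2}$$
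Let $\mathcal M$ be the set of maximizers of $V$ over $0\le\tau\le1$, $\alpha,\beta\ge0$ and $\alpha^2+\beta^2\le r^2$.

**Theorem 1.** *The optimal value of (1) tends to $-\max V$ in probability. Let $\widehat{\mathbf x}$ be any feasible point whose cost is within $o(1)$ of that value. Then the distance from*
$$\big(1-\mathrm{FNR},\ \|\widehat{\mathbf x}|_{\mathcal S}\|,\ \|\widehat{\mathbf x}|_{\mathcal S^c}\|,\ \langle\widehat{\mathbf x},\mathbf x^\star\rangle\big)$$
*to the set $\{(\tau,\alpha,\beta,\alpha\sqrt{P(\tau)}):(\tau,\alpha,\beta)\in\mathcal M\}$ tends to zero in probability.*

In particular, if the maximizer is unique then
$$\mathrm{FNR}\to1-\tau,\qquad\cos^2(\pi\,\mathrm{AE})\to\frac{\alpha^2P(\tau)}{\alpha^2+\beta^2}.$$

For PV-$\ell_0$ the limits are explicit. Suppose that $\rho^2P(\tau)+\pi R(1-\tau)$ has a unique maximizer $\tau_0$. By concavity this holds for all but countably many $R$. Appendix B shows that PV-$\ell_0$ then has $\mathrm{FNR}\to1-\tau_0$ and $\cos^2(\pi\,\mathrm{AE})\to F(\tau_0)$, where
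$$F(\tau):=\frac{\rho^2P(\tau)^2}{\rho^2P(\tau)+\pi R(1-\tau)}.$$

**Theorem 2.** *Suppose that $\tau_0$ is unique. For every radius, SNR and profile, each $(\tau,\alpha,\beta)\in\mathcal M$ obeys*
$$\tau\ge\tau_0\qquad\text{and}\qquad\frac{\alpha^2P(\tau)}{\alpha^2+\beta^2}\ge F(\tau_0).$$
*The second inequality is strict if $0<\tau_0<1$.*

Thus the ordering observed in [2] holds in the limit for the solution of (1), in both error measures. It holds however badly the radius is chosen, even when there are so few measurements that the likelihood overfits.

## V. Comparison on Two Signal Ensembles

Put $r_*=\min\{r,\eta\}$. We first take signals whose non-zero entries have equal magnitude, so that $P(\tau)=\tau$. Define
$$I(r,\eta):=\sup_{\lambda\ge0}\Big\{\lambda\,\mathbb E\,h(r_*U_\rho)-\log\mathbb E\,\Phi(r_*G)^\lambda\Big\}.\tag{3}$$

**Theorem 3.** *Let $P(\tau)=\tau$, and let $\widehat{\mathbf x}$ be as in Theorem 1.*

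1. *If $R<I(r,\eta)$, then $\mathrm{AE}\to0$ and $\mathrm{FNR}\to0$ in probability.*
2. *If $R>I(r,\eta)$, then $\mathrm{AE}\to1/2$ and $\mathrm{FNR}\to1$ in probability.*
3. *The function $I(\cdot,\eta)$ tends to $\rho^2/\pi$ as $r\to0$ and is strictly increasing for $r\le\eta$. For $r\ge\eta$ it equals $\mathbb E\log(2\Phi(\eta U_\rho))$, the mutual information between $\langle\mathbf a_i,\mathbf x^\star\rangle$ and $y_i$.*

Expression (3) is a generalized mutual information in the sense of mismatched decoding [16]. It compares the true signal only with competitors of disjoint support. The main point of the theorem is that competitors with partly correct supports and arbitrary real weights do not lower the threshold.

By Fano's inequality, no estimator recovers a uniformly random support at a rate above the mutual information (see also [8], [11]). For these signals, overestimating the SNR therefore costs nothing, while every underestimate costs a constant factor in measurements.

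For $r=1$ and $\eta=\infty$ the threshold has a closed form. The variables $\Phi(G)$ and $\Phi(|G|)$ are uniform on $(0,1)$ and $(1/2,1)$, so
$$I(1,\infty)=\sup_{\lambda\ge0}\{\log(1+\lambda)-\lambda(1-\log2)\}=-\log(2-2\log2).$$

| Estimator, without noise | Critical value of $m/(s\log(n/s))$ |
|---|---|
| PV-$\ell_0$ | $\pi\approx3.14$ |
| Program (1) with $r=1$ | $-1/\log(2-2\log2)\approx2.05$ |
| Program (1) as $r\to\infty$ (optimal) | $1/\log2\approx1.44$ |

The simulations in [2] draw the non-zero entries uniformly from a sphere. This gives the Gaussian profile $P(\tau)=\mathbb E[G^2;|G|>q]$, where $\Pr\{|G|>q\}=\tau$. Such signals have arbitrarily weak entries, and the error decays gradually as measurements are added. Define
$$J(r,\eta):=\frac{\rho^2}{\pi}\,\frac{\big(\mathbb E\,\psi(r_*\sqrt{1-\rho^2}\,G)\big)^2}{\mathbb E\,\psi(r_*U_\rho)^2}.$$

**Theorem 4.** *For the Gaussian profile, the limiting errors in Theorem 1 satisfy, as $R\to0$ and uniformly over $\mathcal M$,*
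$$\mathrm{FNR}\sim\sqrt{\frac2\pi}\Big(\frac RJ\Big)^{1/2},\qquad(\pi\,\mathrm{AE})^2\sim\frac43\sqrt{\frac2\pi}\Big(\frac RJ\Big)^{3/2}.$$

The number of measurements needed for a given small error is thus proportional to $1/J$. For $r\ge\eta$ we have $J=\eta\int\phi(z/\eta)\phi(z)\psi(z)\,\mathrm dz$, which grows linearly in $\eta$. In contrast, $J(1,\eta)$ has a finite limit as $\eta\to\infty$. For these signals the unit ball costs a factor of order $\eta$ at high SNR.

## VI. Conclusion

We determined the limiting error of the bounded sparse probit estimator at every radius. It is never worse than that of the linear estimator. Without noise, the unit ball costs 42% more measurements than necessary for signals with equal magnitudes. For accurate recovery of signals with Gaussian entries, its cost grows linearly with the SNR.

These results concern global minimizers and near-minimizers of (1). We do not show that GraSP finds such a point, and we give no rate of convergence in $n$.

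## Appendix A: Proofs

We use two standard facts about relative entropy [17]. The first is the Gibbs inequality
$$\mathbb E_Q\,g\le D(Q)+\log\mathbb E\,e^{g(G)}.\tag{4}$$
For linear $g$ it shows that $D(Q)$ is at least half the squared mean of $Q$. The second is entropy contraction: if $X\sim Q$, then the law of $\sqrt\tau X+\sqrt{1-\tau}\,G$ has relative entropy at most $\tau D(Q)$. We also use the identity
$$\mathbb E\,\Phi(z+bG)=\Phi\big(z/\sqrt{1+b^2}\big).\tag{5}$$

Let $\chi(z)=z+\psi(z)=-\psi'(z)/\psi(z)$. Then $\chi$ and $\chi'$ are the mean and variance of $\mathcal N(z,1)$ conditioned to be positive. Both are therefore positive, and $h''=-\psi\chi=\chi'-1$ lies in $(-1,0)$.

Write $u=u_{\lambda,\beta}$. Given $z$, let $G_\lambda$ have density proportional to $\Phi(z+\beta g)^\lambda\phi(g)$ in $g$. Differentiation gives
$$u'(z)=\lambda\,\mathbb E\,\psi(z+\beta G_\lambda),\qquad\beta u'(z)=\mathbb E\,G_\lambda,\qquad\frac{\partial u}{\partial(\beta^2)}=\tfrac12\big(u''+u'^2\big).\tag{6}$$
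Moreover $-\lambda\le u''\le0$. The upper bound holds because convolution preserves log-concavity. The lower bound holds because $u''$ is $\lambda\,\mathbb E\,h''(z+\beta G_\lambda)$ plus a variance. When $z=\alpha U_t$ is random, $G_\lambda$ is defined conditionally on it. Put
$$M=\mathbb E\,u'\big(\alpha\sqrt{1-t^2}\,G\big),\qquad N=\big(\mathbb E\,u'(\alpha U_t)^2\big)^{1/2}.$$

**Lemma 1.** *The function $W$ has the following properties.*

1. *It is continuous. On bounded parameter sets, restricting $\lambda$ to $[\epsilon,1/\epsilon]$ changes it by an amount that tends to zero uniformly with $\epsilon$.*
2. *It obeys $W\ge\mathbb E\,h(\alpha U_t+\beta G+\beta\sqrt{2d})$, with equality if $\beta d=0$.*
3. *If $\beta,d>0$, the infimum in (2) is attained at the unique solution of $H(\lambda)=d$, where*
$$H(\lambda):=\lambda\,\mathbb E\,h(\alpha U_t+\beta G_\lambda)-\mathbb E\,u(\alpha U_t).$$
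*This solution is continuous in the parameters. At it, $W=\mathbb E\,h(\alpha U_t+\beta G_\lambda)$ and $d\ge\beta^2N^2/2$.*
4. *If $\alpha>0$, then $W$ is strictly increasing in $t$.*

*Proof.* By the power mean inequality, $\mathbb E\,u(\alpha U_t)/\lambda$ is nondecreasing in $\lambda$. As $\lambda\to0$ it tends to $\mathbb E\,h(\alpha U_t+\beta G)$, uniformly on compact sets by Dini's theorem. Hence excluding $\lambda<\epsilon$ changes $W$ by $o(1)$, and excluding $\lambda>1/\epsilon$ changes it by at most $\epsilon d$. This proves 1 and the equality cases in 2. The inequality in 2 is (4) with $Q=\mathcal N(\sqrt{2d},1)$.

The quotient in (2) has derivative $(H(\lambda)-d)/\lambda^2$. We have $H(0)=0$, and $H'(\lambda)$ is $\lambda$ times a positive mean conditional variance. Also $H$ is the mean relative entropy of $G_\lambda$, so $H\ge\beta^2N^2/2$ by (6). As $\lambda\to\infty$ the mass of $G_\lambda$ escapes to $+\infty$, so $H\to\infty$. This proves 3.

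The densities of $U_t$ for two values of $t$ cross only at zero. Thus $U_t$ increases strictly in the stochastic order. Since $u$ and $h$ are strictly increasing, 4 follows from 2 and 3. ∎

For a feasible $\mathbf x$ define $\tau,\alpha,\beta$ as in Section IV. Let $t=\rho\langle\mathbf x,\mathbf x^\star\rangle/\alpha$, with $t=0$ if $\alpha=0$. For fixed $\mathbf x$, the entries of $\mathbf v$ are independent copies of $\alpha U_t$.

**Lemma 2.** *Fix $\epsilon>0$. With probability tending to one, every feasible $\mathbf x$ obeys*
$$-f_0(\mathbf x)\le W\big(\alpha,\beta,t,(1-\tau)R\big)+\epsilon.$$

*Proof.* Since $\log\binom ns=O(m)$, with probability tending to one we have $\|\mathbf A\mathbf x\|\le C\sqrt m\|\mathbf x\|$ for all $s$-sparse $\mathbf x$. As $\psi(z)\le1+|z|$, the cost $f_0$ is then Lipschitz in the ball on each support, with a common constant.

Round the entries of $\mathbf x$ toward zero to multiples of $\epsilon'/\sqrt s$. This moves $\mathbf x$ by at most $\epsilon'$. The function $W$ does not depend on $t$ when $\alpha=0$, so it is uniformly continuous in $(\alpha,\beta,\alpha t,d)$. It therefore suffices to prove the bound with $d=jR/s$, for each $j\le s$ and each lattice point of the ball with at most $j$ non-zero entries outside $\mathcal S$.

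For each such pair choose a nearly optimal $\lambda$ in a fixed compact subinterval of $(0,\infty)$, using Lemma 1. The choice depends only on $(j,\mathbf x|_{\mathcal S},\beta)$, which takes $e^{O(s)}=e^{o(m)}$ values. Since $|u(z)|\le C(1+z^2)$, Bernstein's inequality and a union bound give
$$\frac1m\sum_iu(v_i)=\mathbb E\,u(\alpha U_t)+o_P(1)$$
uniformly over these values.

Conditionally on $(\mathbf y,\mathbf A_{\mathcal S})$, the mean of $e^{-\lambda mf_0(\mathbf x)}$ is $e^{\sum_iu(v_i)}$. Markov's inequality gives
$$\Pr\Big\{-\lambda f_0(\mathbf x)>\frac1m\sum_iu(v_i)+d+\lambda\epsilon'\Big\}\le e^{-m(d+\lambda\epsilon')}.$$
For each $j$ the number of lattice points is at most $e^{j\log(n/s)+O(s)}=e^{m(d+o(1))}$. A union bound, with $\epsilon'$ small, completes the proof. ∎

**Lemma 3.** *Fix $\epsilon>0$ and a feasible triple with $0<\tau<1$ and $\beta>0$. With probability tending to one, some feasible $\mathbf x$ obeys $-f_0(\mathbf x)\ge V(\tau,\alpha,\beta)-\epsilon$.*

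*Proof.* Put $t=\rho\sqrt{P(\tau)}$ and $d=(1-\tau)R$. On $\mathcal S$ take $\mathbf x^\star_{\lfloor\tau s\rfloor}$, rescaled to norm $\alpha$. Then $\mathbf v$ is within $o_P(\sqrt m)$ of a vector of independent copies of $\alpha U_t$. Choose $\lambda$ slightly below the solution of $H(\lambda)=d$, so that
$$H(\lambda)<d,\qquad\mathbb E\,h(\alpha U_t+\beta G_\lambda)>V-\epsilon/2.$$

Let $w_\theta=u'_{\lambda,\sqrt{\beta^2-\theta}}$, let $B$ be a Brownian motion, and consider
$$\mathrm dX_\theta=w_\theta(X_\theta)\,\mathrm d\theta+\mathrm dB_\theta,\qquad X_0=\alpha U_t.$$
This is the Doob transform of Brownian motion by the terminal weight $\Phi^\lambda$. Hence $X_{\beta^2}$ has the law of $\alpha U_t+\beta G_\lambda$. Itô's formula and (6) give
$$\tfrac12\,\mathbb E\int_0^{\beta^2}w_\theta(X_\theta)^2\,\mathrm d\theta=H(\lambda).\tag{7}$$

The drift is continuous in time and $\lambda$-Lipschitz in space. Thus the Euler scheme $Y_{k+1}=Y_k+\delta w_{k\delta}(Y_k)+\sqrt\delta\,G^{(k)}$, with $Y_0=X_0$ and independent standard normal $G^{(k)}$, converges in mean square. Put $\sigma_k^2=\mathbb E\,w_{k\delta}(Y_k)^2>0$. Fix $L$ so large that
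$$\frac\delta2\sum_k\sigma_k^2<d,\qquad\mathbb E\,h(Y_L)>V-\epsilon/2.$$

We claim that after $k$ stages of Algorithm 1, the vector $\mathbf v+\boldsymbol\Gamma\mathbf z$ is within $o_P(\sqrt m)$ of a vector of independent copies of $Y_k$. Suppose this holds for $k$. Then $\|\mathbf w\|^2/m\to\sigma_k^2$ and $\ell/s\to\delta\sigma_k^2/(2R)$.

Block $k$ is independent of $\mathbf w$, and line 3 examines only the components of its columns along $\mathbf w$. These are $\Theta(n)$ independent standard normal variables. The largest $\ell=\Theta(s)$ of them have average $(1+o_P(1))\sqrt{2\log(n/s)}$. The components orthogonal to $\mathbf w$ are unaffected by the selection. Line 4 therefore changes the margins by
$$\delta\mathbf w+\sqrt\delta\,\mathbf g+o_P(\sqrt m),$$
where $\mathbf g$ is standard normal and independent of the earlier stages. Here we have supplied an independent normal component along $\mathbf w$, at an error of $O_P(1)$. Since the drift is Lipschitz, the claim follows for $k+1$.

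The output has $\|\mathbf z\|=\beta$ and $\|\mathbf z\|_0/s\to\delta\sum_k\sigma_k^2/(2R)<1-\tau$. So $\mathbf x$ is feasible with probability tending to one, and $-f_0(\mathbf x)\to\mathbb E\,h(Y_L)$. ∎

**Proof of Theorem 1.** Every feasible point has $t\le\rho\sqrt{P(\tau)}+o(1)$ by the Cauchy–Schwarz inequality. Lemma 2 and monotonicity in $t$ give $-\min f_0\le\max V+o_P(1)$. Lemma 3 and continuity of $V$ give the reverse inequality.

By Lemma 2 and compactness, the parameters of a near-minimizer approach the set on which
$$W\big(\alpha,\beta,t,(1-\tau)R\big)\ge\max V,\qquad t\le\rho\sqrt{P(\tau)}.$$
On that set, part 4 of Lemma 1 forces $(\tau,\alpha,\beta)\in\mathcal M$ and $\alpha t=\alpha\rho\sqrt{P(\tau)}$. ∎

The remaining proofs rest on the fact that smoothing makes the probit log-likelihood less concave. For $c>0$, let $\mathcal C_c$ be the set of smooth nondecreasing functions $g$ of polynomial growth for which $g'(z)/\psi(cz)$ is nondecreasing. Each such $g(z)$ is a convex function of $h(cz)$.

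**Lemma 4.** *The function $\psi$ is strictly convex. For $c<c'$ the ratio $\psi(cz)/\psi(c'z)$ is strictly increasing, so $\mathcal C_c\subseteq\mathcal C_{c'}$. Furthermore, if $\lambda\ge1$ and $c=(1+\beta^2)^{-1/2}$, then:*

1. *$u'_{\lambda,\beta}(z)\ge c\psi(cz)$ and $u_{\lambda,\beta}\in\mathcal C_c$;*
2. *the function $z\mapsto\mathbb E\,u_{\lambda,\beta}(z+bG)$ lies in $\mathcal C_1$ for every $b\ge0$.*

*Proof.* Let $\xi=\chi^2-\chi'=\psi''/\psi$. From $\chi''=\psi\xi$ we get
$$(\Phi\xi)'=2\Phi\chi\chi',\qquad(\Phi\xi')'=\Phi\,\big(2\chi'^2+3\chi\psi\xi\big).$$
Both $\Phi\xi$ and $\Phi\xi'$ vanish at $-\infty$. Hence $\xi>0$, which is Sampford's convexity inequality [18], and then $\xi'>0$.

For $z<0$ we have $|z|<\psi$ and $\psi\chi<1$, so $|z|\chi'<\psi\chi^2<\chi$. Thus $(z\chi)'>0$ everywhere, and $c\chi(cz)$ is strictly increasing in $c$. The logarithmic derivative of $\psi(cz)/\psi(c'z)$ is $c'\chi(c'z)-c\chi(cz)$, which is therefore positive.

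We use the following maximum principle. Let $\omega(\theta,z)$ be smooth and bounded below on $[0,T]\times\mathbb R$, with $\omega(0,\cdot)\ge0$. Suppose that
$$\partial_\theta\omega\ge\tfrac12\omega''+b_1\omega'+b_0\omega,\qquad|b_1|\le C(1+|z|),\quad b_0\le0.$$
Then $\omega\ge0$. Indeed, for large $C'$ and any $\epsilon>0$, the function $\omega+\epsilon e^{C'\theta}(1+z^2)$ can have no first zero.

For part 1, put $\theta=\beta^2$, $w=u'_{\lambda,\beta}$ and $w_1=u'_{1,\beta}$. By (5), $w_1=c\psi(cz)$. The mean of $G_\lambda$ increases with $\lambda$, so $w\ge w_1$ by (6). Also by (6), both functions solve $\partial_\theta w=\frac12w''+ww'$.

Let $p=-w_1'/w_1=c\chi(cz)$ and $\omega=w'+pw$. We must show that $\omega\ge0$. Direct differentiation gives
$$\partial_\theta\omega-\tfrac12\omega''-w\omega'=(w'-pw-p')\,\omega+(p^2-p')\,w^2+\big(\partial_\theta p+pp'-\tfrac12p''\big)w.$$
For $w=w_1$ we have $\omega=0$, which shows that the last bracket equals $-(p^2-p')w_1$. The last two terms therefore sum to
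$$c^2\xi(cz)\,w\,(w-w_1)\ge0.$$
The coefficient of $\omega$ is nonpositive, $w$ grows at most linearly, $\omega\ge-\lambda$, and $\omega=0$ at $\theta=0$. The maximum principle gives $\omega\ge0$.

For part 2, put $w(\theta,z)=\mathbb E\,u'_{\lambda,\beta}(z+\sqrt\theta\,G)$ and $\omega=w'+\chi w$. The heat equation for $w$ gives
$$\partial_\theta\omega-\tfrac12\omega''=-\chi'\omega+\tfrac12\xi'w\ge-\chi'\omega.$$
Here $\omega\ge-\lambda$, and $\omega(0,\cdot)\ge0$ because $\mathcal C_c\subseteq\mathcal C_1$. The maximum principle applies again. ∎

**Lemma 5.** *Let $(\tau,\alpha,\beta)\in\mathcal M$ and $t=\rho\sqrt{P(\tau)}$. If $\tau=1$, then $\beta=0<\alpha$. If $\tau<1$, then $\beta>0$, the optimal multiplier obeys $\lambda\ge1$, and*
$$\alpha N^2=\sqrt{2/\pi}\;tM.\tag{8}$$
*If $0<\tau<1$, then the right derivative of the profile obeys*
$$\rho^2P'_+(\tau)\,M^2\le\pi R\,N^2,\tag{9}$$
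*with equality if $P$ is differentiable at $\tau$.*

*Proof.* If $\tau=1$, then $V=\mathbb E\,h(\alpha U_\rho+\beta G)$. Strict concavity gives $\beta=0$, and $\mathbb E\,U_\rho>0$ gives $\alpha>0$.

Now let $\tau<1$. If $\beta=0$, replace $(\alpha,0)$ by $\big(\sqrt{\max\{\alpha^2-\epsilon^2,0\}},\epsilon\big)$. By part 2 of Lemma 1 this gains an amount of order $\epsilon$. Hence $\beta>0$.

Suppose that $\lambda<1$. Replace $(\alpha,\beta)$ by the feasible pair $(\alpha,\sqrt{\beta^2-\epsilon})/\sqrt{1+\epsilon}$. By (5), this replaces $\Phi(\alpha U_t+\beta G)$ by a conditional expectation of it. Jensen's inequality shows that the quotient in (2) strictly increases at every multiplier below one. For small $\epsilon$ the new optimal multiplier is still below one, so $V$ increases. This contradiction proves $\lambda\ge1$.

The envelope theorem, (6) and Gaussian integration by parts give
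$$\begin{aligned}\lambda\,\partial_\alpha W&=\alpha\,\mathbb E\,u''(\alpha U_t)+\sqrt{2/\pi}\;tM,&\qquad\lambda\,\partial_tW&=\sqrt{2/\pi}\;\alpha M,\\ \lambda\,\partial_\beta W&=\beta\,\mathbb E\,u''(\alpha U_t)+\beta N^2,&\lambda\,\partial_dW&=1.\end{aligned}$$
Along a circle on which $\alpha^2+\beta^2$ is constant, it follows that
$$\lambda\,\frac{\mathrm dW}{\mathrm d\alpha}=\sqrt{2/\pi}\;tM-\alpha N^2.\tag{10}$$
This derivative vanishes if $\alpha>0$. If $\alpha=0$ it is nonpositive, which forces $t=0$. Both cases give (8).

Finally, $\lambda$ times the right derivative of $V$ in $\tau$ is $\sqrt{2/\pi}\,\alpha M\rho^2P'_+(\tau)/(2t)-R$. It is nonpositive, and it is zero where $P$ is differentiable. Substituting (8) gives (9). ∎

**Proof of Theorem 2.** If $\tau=1$, the claims follow from $\beta=0$.

Suppose next that $0<\tau<1$. Then $t>0$, and $\alpha>0$ by (8). We show that $M>N$. Put $c=(1+\beta^2)^{-1/2}$ and $w(z)=u'(\alpha z)$. The function $w$ is positive and nonincreasing, and it tends to zero at $+\infty$ because $u\le0$. There are three cases.

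If $t=1$, then $U_t\ge0$, so $M=w(0)>N$.

If $t<1$ and $c\alpha\ge t$, then Lemma 4 and Jensen's inequality give
$$\alpha M>c\alpha\,\psi(0)\ge\sqrt{2/\pi}\;t.$$
With (8) this yields $N^2<M^2$.

If $t<1$ and $c\alpha<t$, let $\zeta(z)=\eta_t\psi(\eta_tz)$. The product of $\zeta$ and the density of $U_t$ is proportional to the density of $\mathcal N(0,1-t^2)$. Hence $M=\mathbb E[w\zeta]/\mathbb E\,\zeta$, with all functions evaluated at $U_t$. Since $c\alpha<\eta_t$, Lemma 4 shows that $\zeta/w$ is nonincreasing. Apply Chebyshev's association inequality to $w$ and $\zeta/w$, under the law of $U_t$ weighted by $w$. It gives $\mathbb E[w\zeta]\,\mathbb E\,w\ge\mathbb E\,w^2\,\mathbb E\,\zeta$. Therefore $M\ge N^2/\mathbb E\,w>N$.

Now (9) gives $\rho^2P'_+(\tau)\le\pi R$, so $\tau\ge\tau_0$ by concavity. Part 3 of Lemma 1 and (8) give
$$\frac{\beta^2}{\alpha^2}\le\frac{2(1-\tau)R}{\alpha^2N^2}=\frac{\pi R(1-\tau)}{t^2}\,\frac{N^2}{M^2}<\frac{\pi R(1-\tau)}{\rho^2P(\tau)}.$$
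Thus $\alpha^2P(\tau)/(\alpha^2+\beta^2)>F(\tau)\ge F(\tau_0)$, since $F$ is nondecreasing.

It remains to show that $\tau=0$ implies $\tau_0=0$. In this case $\alpha=0$ by (8). First raise $\tau$ to a small $\tau'$, and put $t'=\rho\sqrt{P(\tau')}$. This lowers $V$ by $(1+o(1))R\tau'/\lambda$. Then move along the circle to $\alpha'=\sqrt{2/\pi}\,t'/u'(0)$. On this arc both $M$ and $N$ equal $u'(0)+o(1)$. By (10), $V$ rises by $(1+o(1))t'^2/(\pi\lambda)$.

If $\tau_0>0$, concavity gives $t'^2/\tau'\ge\rho^2P(\tau_0)/\tau_0>\pi R$. The net change is then positive, a contradiction. ∎

**Proof of Theorem 3.** Let $Q^\star$ be the law of $U_\rho$, and write $h_c(z)=h(cz)$. Let $Q_{c,\lambda}$ have density $\Phi(cz)^\lambda\phi(z)/Z_{c,\lambda}$, where $Z_{c,\lambda}=\mathbb E\,\Phi(cG)^\lambda$.

Consider the path of laws on which $c$ first rises from $0$ to $r$ with $\lambda=1$, and then $\lambda$ rises to infinity with $c=r$. The laws increase strictly in the stochastic order along this path. Their relative entropy is continuous and tends to infinity. At each point of the path,
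$$Z_{c',\lambda}\le Z_{c,\lambda}\qquad\text{for all }0\le c'\le r.\tag{11}$$
For $\lambda=1$ both sides equal $1/2$. For $\lambda>1$ this follows from (5) and Jensen's inequality.

Let $Q_0$ be the law on the path with $c=r_*$ and $\mathbb E_{Q_0}h_{r_*}=\mathbb E_{Q^\star}h_{r_*}$. If $r\ge\eta$, it is $Q_{\eta,1}=Q^\star$. If $r<\eta$, it exists because $Q_{r,1}$ is stochastically smaller than $Q^\star$, while the mean of $h_r$ increases to zero with $\lambda$. Its multiplier is the stationary point of the concave problem (3), so $D(Q_0)=I(r,\eta)$.

We claim that
$$\mathbb E_{Q^\star}\,g\le\mathbb E_{Q_0}\,g\qquad\text{for all }g\in\mathcal C_r.\tag{12}$$
Only $r<\eta$ needs proof, and we use the sign-change argument of [19]. The density ratio $\mathrm dQ^\star/\mathrm dQ_0$ has logarithmic derivative $\eta\psi(\eta z)-\lambda r\psi(rz)$. By Lemma 4 this changes sign at most once, from positive to negative. So the set on which $Q^\star$ has the larger density is an interval. The same holds for $\eta=\infty$, where the ratio is zero for $z<0$ and decreasing for $z>0$.

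The interval is bounded, since otherwise the two laws would be stochastically ordered and their means of $h_r$ would differ. Subtract from $g$ the affine function of $h_r$ that agrees with it at the two endpoints. As $g$ is convex in $h_r$, the difference is nonpositive on the interval and nonnegative outside it. Integrating against $Q^\star-Q_0$ proves (12).

Now fix a feasible $(\tau,\alpha,\beta)$ and a law $Q=Q_{c,\lambda}$ at or after $Q_0$ on the path. Put
$$g(z)=\mathbb E\,u_{\lambda,\beta}\big(\alpha\sqrt\tau\,z+\alpha\sqrt{1-\tau}\,G\big).$$
Since $\alpha\sqrt\tau\le r$, Lemma 4 gives $g\in\mathcal C_r$. The variable $U_{\rho\sqrt\tau}$ has the law of $\sqrt\tau\,U_\rho+\sqrt{1-\tau}\,G$. Therefore
$$\mathbb E\,u_{\lambda,\beta}(\alpha U_{\rho\sqrt\tau})=\mathbb E_{Q^\star}\,g\le\mathbb E_Q\,g\le\tau D(Q)+\log Z_{\sqrt{\alpha^2+\beta^2},\lambda}.$$
The first inequality uses (12) and the stochastic order. The second uses (4) and entropy contraction. By (11) and the identity $\log Z_{c,\lambda}=\lambda\,\mathbb E_Qh_c-D(Q)$, we obtain
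$$V(\tau,\alpha,\beta)\le\mathbb E_Qh_c+\frac{(1-\tau)\,(R-D(Q))}\lambda.\tag{13}$$
This inequality is strict if $Q\ne Q_0$ and $\alpha\tau>0$.

If $R<I(r,\eta)$, take $Q=Q_0$. Then $\mathbb E_Qh_c=V(1,r_*,0)$, so (13) excludes every $\tau<1$ from $\mathcal M$. Lemma 5 gives $\beta=0<\alpha$, and Theorem 1 proves part 1.

If $R>I(r,\eta)$, take a later $Q$ with $D(Q)=R$. Part 3 of Lemma 1 gives $\mathbb E_Qh_c=V(0,0,c)$. Strictness in (13) shows that every maximizer has $\alpha\tau=0$. Lemma 5 then gives $\tau=\alpha=0<\beta$, and Theorem 1 proves part 2.

For part 3, let $r'<r\le\eta$, and let $Q_0'=Q_{r',\lambda'}$ be the corresponding law for the radius $r'$. Since $h_{r'}\in\mathcal C_r$, inequality (12) gives
$$I(r',\eta)\le\lambda'\,\mathbb E_{Q_0}h_{r'}-\log Z_{r',\lambda'}=D(Q_0)-\mathbb E_{Q_0}\log\frac{\mathrm dQ_0}{\mathrm dQ_0'}.$$
The two laws differ, because $\psi(r'z)/\psi(rz)$ is not constant. Hence $I(r',\eta)<I(r,\eta)$. For $r\ge\eta$ we have $I=D(Q^\star)$, which is the stated mutual information.

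As $r\to0$, the function $(h(rz)-h(0))/(r\psi(0))$ tends to $z$ and is bounded above by $z$. After rescaling $\lambda$, the concave functions in (3) therefore converge to $\lambda\rho\sqrt{2/\pi}-\lambda^2/2$. Their maxima converge to $\rho^2/\pi$. ∎

**Proof of Theorem 4.** The Gaussian profile has $P'(\tau)=q^2$. As $q\to0$,
$$1-\tau\sim\sqrt{2/\pi}\;q,\qquad1-P(\tau)\sim(1-\tau)\,q^2/3.$$

At $R=0$ we have $V=\mathbb E\,h(cU_{t'})$, where $c^2=\alpha^2+\beta^2$ and $ct'=\alpha\rho\sqrt{P(\tau)}$. For $c>0$ this is strictly increasing in $t'$. At $t'=\rho$ it is strictly concave in $c$, increasing up to the true parameter $c=\eta$ and decreasing afterwards. Its unique maximizer is thus $(1,r_*,0)$. By continuity, all points of $\mathcal M$ approach this triple as $R\to0$.

For $R>0$ the triple itself is not optimal. Taking $\tau=1-\epsilon$, $\beta=\epsilon$ and $\alpha^2=r_*^2-\epsilon^2$ gains order $\epsilon^{3/2}$ by part 2 of Lemma 1, and loses $O(\epsilon^2)$. So for small $R$ we have $0<\tau<1$, and both (8) and equality in (9) hold.

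The relative entropy of $G_\lambda$ is bounded, so $\mathbb E\,G_\lambda^2$ is bounded by (4). Since $\psi$ is Lipschitz and $\beta\to0$, identity (6) gives $N^2/\lambda^2\to\mathbb E\,\psi(r_*U_\rho)^2$. Also $M/\lambda$ is bounded, because $G_\lambda$ is stochastically larger than $G$ and $\psi$ decreases. By (8), $\lambda$ stays bounded.

It follows that $u'/\lambda\to\psi$ locally uniformly, with a common linear growth bound. Hence $\rho^2M^2/(\pi N^2)\to J$, and (7) gives $(1-\tau)R\sim\beta^2N^2/2$. Equations (8) and (9) now yield
$$q^2\sim R/J,\qquad\beta^2/\alpha^2\sim(1-\tau)R/J.$$
The squared angle is asymptotic to $1-P(\tau)+\beta^2/\alpha^2\sim\frac43(1-\tau)R/J$. Together with $1-\tau\sim\sqrt{2/\pi}\,q$, this proves both claims. ∎

## Appendix B: On the Linear Estimator of [3]

PV-$\ell_0$ solves (1) with $r=1$ and with $h(z)$ replaced by $z$. In that case
$$u_{\lambda,\beta}(z)=\lambda z+\frac{\lambda^2\beta^2}2,\qquad H(\lambda)=\frac{\lambda^2\beta^2}2,\qquad W=\alpha t\sqrt{2/\pi}+\beta\sqrt{2d}.$$
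Lemma 1 holds by inspection, and the proofs of Lemmas 2 and 3 and of Theorem 1 apply unchanged.

By the Cauchy–Schwarz inequality, the optimal $(\alpha,\beta)$ for a given $\tau$ is the unit vector proportional to $\big(\rho\sqrt{P(\tau)},\sqrt{\pi R(1-\tau)}\big)$. Its value is
$$\sqrt{2/\pi}\,\big(\rho^2P(\tau)+\pi R(1-\tau)\big)^{1/2}.$$
The optimal $\tau$ is therefore $\tau_0$, and the squared cosine is $\alpha^2P(\tau_0)=F(\tau_0)$. For $P(\tau)=\tau$ the threshold is $R=\rho^2/\pi$.
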